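\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\tr}{\operatorname{tr}}

\title{The optimal rate of subsampling for the Cox proportional hazards model with time-dependent covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal subsampling for the Cox model tunes the probabilities of $r$ independent draws, which improves the constant in an error of order $r^{-1/2}$. This study determines how small the error can be when the $r$ subjects and their nonnegative weights may be chosen in any way. The target is the full dataset fit, consisting of the Breslow estimator and the regression estimates at all follow-up horizons beyond an initial period. We assume a fixed number of bounded covariates whose paths have total variation at most $V$, a positive fraction of subjects at risk at the end of follow-up, bounded estimates, and nondegenerate information. Up to logarithmic factors, the worst-case error of the best subsample is then
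\[
r^{-1}+r^{-7/6}\min(V,r)^{1/3}.
\]
The rate is $r^{-1}$ for $V\le\sqrt r$ and $r^{-5/6}$ for unrestricted paths. It is attained by an unweighted subsample that can be selected in $r^2\log^{O(1)}r$ operations. To reproduce the fit on $N$ subjects within $o(N^{-1/2})$, about $N^{1/2}$ subjects are therefore necessary and sufficient when $V$ is bounded, and about $N^{3/5}$ in the worst case when $V$ is unrestricted.
\end{abstract}

\section{Introduction}
\label{intro}

Loan portfolios and disease registries follow very large numbers of subjects, and their covariates often change during follow-up. Default risk, for instance, responds to macroeconomic conditions \citep{bellotti2009}. The standard tool for such data is the proportional hazards model of \cite{cox1972}. With time-dependent covariates, its partial likelihood involves the covariates of every subject at risk at every failure time, so a direct evaluation on $N$ subjects takes of order $N^2$ operations.

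There are two broad ways to reduce this cost. The first changes the estimation procedure. Examples are divide-and-conquer estimators \citep{wang2021}, corrections of a pilot estimate by full dataset scores or moments \citep{wang2024,su2025}, and, for fixed covariates, stochastic optimization with grouped risk sets \citep{iash2026}. These methods can match the efficiency of the full dataset estimator. Their output is a fitted model.

The second way replaces the data by a small subsample, on which the usual analyses can be run. Following the work of \cite{wang2018} on logistic regression, \cite{qiao2023} derived subsampling probabilities for the Cox model with time-dependent covariates. Related procedures were developed by \cite{keret2023} for rare events, by \cite{zhang2024} for fixed covariates, and by \cite{han2026} for partially linear models. These methods draw subjects independently, and their subsampling error is of order $r^{-1/2}$ for a subsample of size $r$. The goal set by \cite{qiao2023} was to retain the efficiency of the full dataset estimator, which this rate does not allow when $r\ll N$. They also left open how to subsample for the baseline hazard.

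For averages, it is well known that dependent selection can beat $r^{-1/2}$, as in balanced sampling \citep{deville2004} and kernel thinning \citep{dwivedi2024,shetty2022}. By Carath\'eodory's theorem, $p+1$ weighted observations even reproduce any $p$ averages exactly. The Cox score, however, is not an average, because each subject also enters the risk sets of the others. To the best of our knowledge, the accuracy that subsampling can guarantee in this model has not been determined.

This study determines it up to logarithmic factors. We work conditionally on the data, with a fixed number of bounded covariates and under at-risk and nondegeneracy conditions. The subsample is asked to reproduce the baseline hazard and the regression estimate at each follow-up horizon beyond an initial period. If the covariate paths have total variation at most $V$, the optimal worst-case error is
\begin{equation}\label{rate}
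\rho=\rho(r,V)=r^{-1}+r^{-7/6}\min(V,r)^{1/3}.
\end{equation}
The upper bound uses equal weights and a fast randomized algorithm. The lower bound holds for all choices of subjects and nonnegative weights, however much computation is spent on them. The second term in (\ref{rate}) arises because balancing the risk sets over time makes the selected subjects dependent, and this dependence biases a statistic that is nonlinear in the weights. When covariates change often enough, no selection can remove both the imbalance and the bias.

Section \ref{sec2} states the results and describes the algorithm. Section \ref{sec3} constructs the datasets behind the lower bounds, and Section \ref{sec4} discusses limitations. All proofs are in the Appendix.

\section{Methods}
\label{sec2}

\subsection{The model and full dataset estimation}

The Cox model specifies the hazard $\lambda(t\mid\bZ)=\lambda_0(t)\exp\{\bbeta_0^\top\bZ(t)\}$ for a $p$-dimensional covariate path $\bZ$. The full dataset is $\mathcal F_N=\{(\bZ_i,X_i,\delta_i):i=1,\ldots,N\}$, where $X_i\in(0,\tau]$ is the observed time and $\delta_i$ is the failure indicator. We treat $\mathcal F_N$ as fixed and do not assume that the model generated it.

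Let $N_i(t)=\delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$. For a probability vector $w=(w_1,\ldots,w_N)$, define
\begin{align*}
S_w(\bbeta,t)&=\sum_{j}w_jY_j(t)\exp\{\bbeta^\top\bZ_j(t)\},\\
\ell_w(\bbeta,t)&=\sum_{i}w_iN_i(t)\left\{\bbeta^\top\bZ_i(X_i)-\log S_w(\bbeta,X_i)\right\},\\
\Lambda_w(\bbeta,t)&=\sum_{i}w_iN_i(t)/S_w(\bbeta,X_i),
\end{align*}
where terms with $w_i=0$ are omitted. The score and the information are $U_w=\nabla_{\bbeta}\ell_w$ and $H_w=-\nabla^2_{\bbeta}\ell_w$. We drop the subscript when $w_i=1/N$ for all $i$.

The maximizer $\hat\bbeta_N(t)$ of $\ell(\cdot,t)$ is the estimate obtained when follow-up ends at the horizon $t$. The usual estimator is $\hat\bbeta_N=\hat\bbeta_N(\tau)$, and the Breslow estimator is $\hat\Lambda_0(t)=\Lambda(\hat\bbeta_N,t)$. Dependence on the horizon matters when short-term and long-term hazard ratios are compared. It also underlies the score process diagnostics of \cite{lin1993}.

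Fix $R\ge1$, $\kappa\in(0,1)$ and $\tau_0\in(0,\tau]$, and let $V\in[1,\infty]$. We use the following conditions.
\begin{itemize}
\item[(C1)] On $[0,X_i]$, each path satisfies $\|\bZ_i(t)\|\le1$ and has total variation at most $V$.
\item[(C2)] At least $\kappa N$ subjects are at risk at time $\tau$.
\item[(C3)] The eigenvalues of $H(0,\tau_0)$ are at least $\kappa$. For every $t\in[\tau_0,\tau]$, the estimate $\hat\bbeta_N(t)$ exists and has norm at most $R$.
\end{itemize}
These are finite-sample counterparts of the usual regularity conditions \citep{andersen1982}, except that $V$ may grow with $N$ or be infinite. Throughout, $c$, $C$ and $r_0$ denote positive constants that depend only on $p$, $R$ and $\kappa$.

\subsection{Subsampling-based estimation}

A \emph{weighted subsample of size $r$} is a probability vector $w$ with at most $r$ nonzero entries. It is \emph{unweighted} if these entries all equal $1/r$. Let $\tilde\bbeta(t)$ maximize $\ell_w(\cdot,t)$, and put $\tilde\bbeta=\tilde\bbeta(\tau)$ and $\tilde\Lambda_0(t)=\Lambda_w(\tilde\bbeta,t)$. The estimators of \cite{qiao2023} are obtained by taking $w_i$ proportional to the number of times subject $i$ is drawn, divided by its subsampling probability. We measure the error by
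\[
D(w)=\sup_{\tau_0\le t\le\tau}\|\tilde\bbeta(t)-\hat\bbeta_N(t)\|+\sup_{0\le t\le\tau}|\tilde\Lambda_0(t)-\hat\Lambda_0(t)|.
\]
An error is regarded as infinite if a maximizer that it involves does not exist or is not unique.

In operation counts, we assume random access to the data. An arithmetic operation, an elementary function, a random draw, and an evaluation of $\bZ_j(t)$ each have unit cost.

\begin{theorem}\label{th1}
Suppose that (C1)--(C3) hold and $r_0\le r\le N/2$. Given $R$, $\kappa$ and $V$, Algorithm 1 below returns an unweighted subsample $w$ of $r$ distinct subjects in at most $C\rho^{-2}\log^Cr$ operations. With probability at least $1-r^{-2}$,
\[
D(w)\le C\rho\log^Cr.
\]
On the same event, this bound also holds for $\ell_w-\ell$, $U_w-U$, $H_w-H$ and $\Lambda_w-\Lambda$, uniformly over $\|\bbeta\|\le R+1$ and $t\in[0,\tau]$.
\end{theorem}

Thus, one subsample approximates the whole likelihood surface on a bounded region, and no pilot estimate of $\bbeta_0$ is needed. The next result shows that neither weights nor additional computation can improve the rate. Here $\kappa_0>0$ is a constant depending only on $p$.

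\begin{theorem}\label{th2}
Let $r\ge r_0$ and $N\ge Cr$.

(a) For every dataset with distinct failure times that satisfies (C1)--(C3), every weighted subsample of size $r$ has $D(w)\ge c/r$.

(b) Let $\kappa\le\kappa_0$ and $\tau_0<\tau$. For every $p\ge1$ and $V\in[1,\infty]$, there is a dataset with distinct failure times that satisfies (C1)--(C3) and for which every weighted subsample of size $r$ has
\[
D(w)\ge c\,\rho(r,V)/\sqrt{\log r}.
\]
\end{theorem}

Part (a) is elementary and uses only the baseline hazard. It shows that, when $V\le\sqrt r$, Algorithm 1 is optimal for the baseline hazard on every such dataset, up to logarithmic factors. Part (b) shows that the deterioration for larger $V$ is unavoidable. Together, the two theorems give the size at which a subsample becomes equivalent to the full dataset.

\begin{corollary}\label{cor}
Let $N\to\infty$, allow $V$ to depend on $N$, and put
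\[
r_N^*=\max\left\{N^{1/2},\ \min\left(N^{3/7}V^{2/7},\,N^{3/5}\right)\right\}.
\]

(a) If $r_N^*\log^CN\le r\le N/2$, then the output of Algorithm 1 satisfies $\sqrt N D(w)\to0$ in probability, uniformly over the datasets satisfying (C1)--(C3).

(b) If $r\le r_N^*/\log N$, $\kappa\le\kappa_0$ and $\tau_0<\tau$, then there are datasets satisfying (C1)--(C3) for which $\sqrt N\inf_wD(w)\to\infty$. The infimum is over all weighted subsamples of size $r$.
\end{corollary}

The critical size is $N^{1/2}$ for $V\le N^{1/4}$ and $N^{3/5}$ for $V\ge N^{3/5}$. Suppose that the data are random and satisfy (C1)--(C3) with probability tending to one. Then, in case (a), $(\tilde\bbeta,\tilde\Lambda_0)$ inherits any root-$N$ limit distribution of $(\hat\bbeta_N,\hat\Lambda_0)$. The model-based covariance of $\tilde\bbeta$ is estimated by $\{NH_w(\tilde\bbeta,\tau)\}^{-1}$, with $N$ in place of the subsample size.

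If only the final coefficient vector is wanted, the variation of the paths no longer affects the worst-case rate.

\begin{theorem}\label{th3}
Let $\tau_0=\tau$, $r\ge r_0$ and $N\ge Cr$.

(a) Suppose that (C1)--(C3) hold with $V=\infty$. A variant of Algorithm 1 takes at most $Cr^2\log^Cr$ operations and returns an unweighted subsample of size $r$ such that $\|\tilde\bbeta-\hat\bbeta_N\|\le Cr^{-1}\log^Cr$ with probability at least $1-r^{-2}$.

(b) If $p\ge2$ and $\kappa\le\kappa_0$, there is a dataset satisfying (C1)--(C3) with $V=4$ for which every weighted subsample of size $r$ has $\|\tilde\bbeta-\hat\bbeta_N\|\ge c/r$.
\end{theorem}

In particular, Carath\'eodory's theorem has no analogue for the partial likelihood. Reproducing two coefficients exactly can require a positive fraction of all the subjects.

\subsection{Subsampling strategy}

The algorithm moves the weights by small random steps until almost all of them are close to $0$ or $1/r$. Each step is orthogonal to the directions that would change the fit most. Walks of this kind are used in the cube method \citep{deville2004} and in discrepancy theory \citep{bansal2010,lovett2015}. We also borrow the control of partial sums by local constraints from \cite{barany1981}, and the principle of spending less effort per subject at the early stages from \cite{shetty2022}. Polynomial approximation has been used to summarize likelihoods by \cite{huggins2017}, among others. The additional task here is to control the quadratic term created by the risk sets.

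Let $\mathcal B=[-R-1,R+1]^p$. Let $\Gamma\subset\mathcal B$ be the product grid with $\lceil C\log r\rceil$ Chebyshev points in each coordinate. For $\bbeta\in\Gamma$, both $\ell_w(\bbeta,t)$ and $\Lambda_w(\bbeta,t)$ have the form
\[
T(w,t)=\sum_iw_iN_i(t)\{a_i+F(S_i)\},\qquad S_i=\sum_jw_jg_{ij},\qquad g_{ij}=Y_j(X_i)e^{\bbeta^\top\bZ_j(X_i)}.
\]
For the likelihood, $a_i=\bbeta^\top\bZ_i(X_i)$ and $F(x)=-\log x$. For the cumulative hazard, $a_i=0$ and $F(x)=1/x$. There are $J=2|\Gamma|=O(\log^pr)$ such functionals.

Call a probability vector $w$ \emph{admissible} if $\sum_jw_jY_j(\tau)\ge\kappa/2$. Then $s_0\le S_i\le C$, where $s_0=(\kappa/2)\exp\{-\sqrt p(R+1)\}$. If $w$ and $w+u$ are admissible, Taylor's formula gives
\begin{equation}\label{expand}
T(w+u,t)-T(w,t)=\sum_iu_iN_i(t)f_i+\sum_ju_jq_j(t)+u^\top A(t)u+O\Big(\max_i\Delta_i^2\Big),
\end{equation}
where the maximum is over the support of $w+u$ and
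\[
f_i=a_i+F(S_i),\quad A_{ij}(t)=N_i(t)F'(S_i)g_{ij},\quad q_j(t)=\sum_iw_iA_{ij}(t),\quad \Delta_i=\sum_ju_jg_{ij}.
\]

A \emph{balancing step} takes the current weights $w$, a set $\mathcal I$ of $n$ subjects and a step length $h$. It produces a vector $u$ supported on $\mathcal I$ as follows.
\begin{itemize}
\item[(i)] \emph{Pilot sample.} Put $k=\lceil h\sqrt n/\rho\rceil$. Draw $k^2$ subjects independently from $w$, and label them $i_1,\ldots,i_{k^2}$ in order of observed time. For each functional, $j\in\mathcal I$ and $1\le l\le k$, compute
\[
\hat f_j=a_j+F(\hat S_j),\qquad \hat q_{jl}=\frac1{k^2}\sum_{b\le lk}\delta_{i_b}F'(\hat S_{i_b})g_{i_bj},
\]
where $\hat S_i=\max(s_0,k^{-2}\sum_bg_{ii_b})$.

\item[(ii)] \emph{Constraints.} Sort $\mathcal I$ by observed time. Cut it into consecutive windows with between $W$ and $2W$ members, where $W=4(J+3)$. The \emph{local constraints} require that, within each window, $u$ be orthogonal to $(1)_j$, $(Y_j(\tau))_j$, $(\delta_j)_j$ and the $J$ vectors $(\delta_j\hat f_j)_j$. The \emph{global constraints} require that $u$ be orthogonal to the $kJ$ vectors $(\hat q_{jl})_j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto the subspace satisfying all the constraints.

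\item[(iii)] \emph{Random move.} Let $\sigma$ be a vector of independent uniform signs, and set $u=\gamma h\Pi\sigma$ with $\gamma=1/(8\sqrt{\log r})$. If $\|u\|_\infty>h/2$, replace $u$ by zero.
\end{itemize}

\medskip
\noindent\textbf{Algorithm 1 (Balanced subsampling).}
\begin{enumerate}
\item \emph{Initial sample.} Draw a simple random sample of $n_0=\min(N,\lceil\rho^{-2}\rceil)$ subjects. Give each the weight $1/n_0$, and discard the others.
\item \emph{Balancing.} Repeat the following at most $C\log^4r$ times. Put $d_j=\min(rw_j,1-rw_j)$, and call subject $j$ \emph{active} if $d_j>r^{-4}$. Group the active subjects by the interval $(2^{-b-1},2^{-b}]$ that contains $d_j$. Let $\mathcal I$ be a largest group and $b$ its index. If $|\mathcal I|<64J^2$, leave the loop. Otherwise, perform a balancing step with $h=2^{-b-1}/r$, and replace $w$ by $w+u$.
\item \emph{Subsample.} Return the $r$ subjects with the largest weights, each with weight $1/r$.
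\end{enumerate}

The rate (\ref{rate}) can be read from the steps with $n\approx r$ and $h\approx1/r$. Balancing at $k$ time points leaves a linear error of order $1/(k\sqrt r)$ in (\ref{expand}). The same constraints give the quadratic term a mean of order up to $\{k\min(V,r)\}^{1/2}r^{-3/2}$. When the two are equal, their value is $r^{-7/6}\min(V,r)^{1/3}$.

Since $\rho^{-2}\le r^2$, selecting the subsample costs no more than one direct evaluation of its partial likelihood, up to logarithmic factors. The cost $\rho^{-2}$ is also unavoidable. Suppose that $p=1$, all failing subjects have covariate $0$, and $n_+$ and $n_-$ subjects with covariates $+1$ and $-1$ are censored at $\tau$. Then $\hat\beta_N=\frac12\log(n_-/n_+)$. Approximating it within $\rho$ amounts to estimating a proportion, which takes of order $\rho^{-2}$ queries when $N$ is large \citep{canetti1995}.

\section{Least favorable datasets}
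\label{sec3}

In both constructions, the failure times are distinct, and covariates are zero unless stated otherwise. We write $\be_1,\ldots,\be_p$ for the coordinate vectors.

\subsection{Rapidly changing covariates}
\label{rapid}

Let $s$ and $G$ be powers of two, and let $d$ be a positive integer. Put $n=Gs$ and $k=Gd$, and suppose that $k\le n\le N/8$. We use vectors $\xi_1,\ldots,\xi_s\in\{-1,1\}^d$ such that
\begin{equation}\label{code}
\sum_a\xi_a=0,\qquad |\xi_a^\top\xi_{a'}|\le B\quad\text{for }a\ne a'.
\end{equation}
They are obtained in the Appendix from a small-bias set \citep{naor1993}. Let $(\chi_{bg})$ be a $G\times G$ Hadamard matrix, and let $\eta=1/(1000p)$. The subjects form four groups, which leave the study in the following order.
\begin{enumerate}
\item There are $\lfloor N/4\rfloor$ \emph{early} subjects, who fail before $\tau_0$.
\item After $\tau_0$ come $k$ consecutive time slots, indexed by $(b,l)$ with $b\le G$ and $l\le d$. In each slot, $\lfloor N/(4k)\rfloor$ \emph{probe} subjects fail.
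\item Next come $n$ slots, indexed in lexicographic order by $(g,a)$ with $g\le G$ and $a\le s$. In slot $(g,a)$, the $\lfloor N/(4n)\rfloor$ \emph{carriers} of type $(g,a)$ fail. Let $y_{ga}$ be the fraction of all subjects at risk at the start of this slot.
\item The remaining subjects are censored at $\tau$. Among them, $2p$ subgroups of size $\lfloor N/(8p)\rfloor$ have covariates $\pm\be_1,\ldots,\pm\be_p$ on $[0,\tau_0]$.
\end{enumerate}
The first covariate of a carrier of type $(g,a)$ equals
\begin{align*}
&\eta\,\chi_{bg}\,\xi_{al}&&\text{in probe slot }(b,l),\\
&\eta\,y_{ga'}\,\xi_{a'}^\top\xi_a/B&&\text{in carrier slot }(g,a'),\ a'<a.
\end{align*}

To reproduce the estimates during the probe slots, a subsample must make the weighted sums of the vectors $\xi_a$ nearly vanish. Vectors whose sum nearly vanishes have negative inner products on average, and the effect is stronger when there are few of them. The score over the carrier slots measures these inner products, so it moves the final estimate.

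\subsection{A covariate that switches just before failure}
\label{switch}

Let $p\ge2$, $n=\lfloor N/3\rfloor$ and $\alpha=1/\log2-1\in(0,1/2)$. Divide the follow-up into three periods. A group $\mathcal A$ of $n$ subjects fails in the third period, and a group $\mathcal G$ of $n$ subjects is censored at $\tau$. The other subjects fail in the first two periods, divided as evenly as possible.

In the first period, if $p>2$, subgroups of $\mathcal G$ of size $\lfloor n/(2p)\rfloor$ have covariates $\pm\be_3,\ldots,\pm\be_p$. In the second period, $\mathcal A$ has covariate $\be_2$ and $\mathcal G$ has covariate $-\be_2$. In the third period, $\mathcal G$ has covariate $\alpha\be_1$. Each member of $\mathcal A$ then has covariate $-\be_1$, which switches to $0$ between the preceding failure and its own.

The second coefficient determines the ratio of the total weights of $\mathcal A$ and $\mathcal G$. Given this ratio, the first score has a bias of fixed sign, because each failing subject belongs to its own risk set.

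\section{Conclusions}
\label{sec4}

For a fixed number of bounded covariates and under (C2)--(C3), the best worst-case accuracy of a Cox subsample is $\rho(r,V)$, up to logarithmic factors. Equal weights suffice to attain it. For paths of bounded variation, slightly more than $\sqrt N$ subjects retain the efficiency of the full dataset for both the regression coefficients and the baseline hazard.

Several questions remain. First, the results concern rates. The power of the logarithm grows with $p$, and no numerical study has been carried out. Second, Theorems \ref{th2}(b) and \ref{th3}(b) are worst-case statements, and their datasets are not generated from a correctly specified model. We have not determined whether the second term of (\ref{rate}) can be necessary for typical data from such a model. Third, Theorem \ref{th2}(b) uses many horizons. For $V>\sqrt r$, our bounds place the optimal error for the pair $(\hat\bbeta_N,\hat\Lambda_0)$ alone only between $1/r$ and $\rho$, up to logarithmic factors. Finally, left-truncated data with small risk sets are not covered.

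\appendix
\section{Appendix: Proofs}

We take $r$ sufficiently large and write $x\lesssim y$ if $|x|\le Cy\log^Cr$. We use Hoeffding's inequality, which also holds for sampling without replacement \citep{hoeffding1963}. We also use the following form of the Hanson--Wright inequality \citep{rudelson2013}. For a vector $\sigma$ of independent uniform signs, any matrix $M$ and any $x\ge1$,
\begin{equation}\label{hw}
P\left(|\sigma^\top M\sigma-\tr M|>x\|M\|_F\right)\le2e^{-cx}.
\end{equation}

Each failure contributes a risk-set covariance matrix to the information. Moving from $0$ to $\bbeta$ multiplies each risk-set probability by at least $e^{-2\|\bbeta\|}$. Hence, for $t\ge\tau_0$,
\begin{equation}\label{info}
e^{-2\|\bbeta\|}H_w(0,\tau_0)\preceq H_w(\bbeta,t)\preceq\Big(\sum_iw_i\delta_i\Big)I_p.
\end{equation}
The following fact is obtained by differentiating along rays.
\begin{itemize}
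\item[(F)] Suppose that a concave function has Hessian $\preceq-\lambda I_p$ on the unit ball around $b$, and that its gradient $g$ at $b$ satisfies $\|g\|<\lambda$. Then it has a unique maximizer, which lies within $\|g\|/\lambda$ of $b$.
\end{itemize}

\subsection{Two lemmas}

\begin{lemma}\label{lem1}
Assume (C1)--(C2). Let $w$ be admissible and $t\le\tau$. Let $f$ be either $\ell_w(\cdot,t)-\ell(\cdot,t)$ or $\Lambda_w(\cdot,t)-\Lambda(\cdot,t)$. Then
\[
\max_{\mathcal B}\left(|f|+\|\nabla f\|+\|\nabla^2f\|\right)\lesssim\max_\Gamma|f|+r^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\bbeta\in\mathbb C^p$ be within distance one of $\mathcal B$. The imaginary part of $\bbeta^\top\bZ_j(s)$ is at most one in absolute value. Therefore, the real parts of $S_w(\bbeta,s)$ and $S(\bbeta,s)$ are at least $c$, and $f$ is holomorphic and bounded by $C$ on this neighborhood.

The neighborhood contains a product of Bernstein ellipses. The Chebyshev coefficients of $f$ thus decay geometrically, by Theorem 8.1 of \cite{trefethen2013} applied in each coordinate. Let $P$ be the truncation of the series to degree less than $q=\lceil C\log r\rceil$ in each coordinate. For $C$ large, $f-P$ and its first two derivatives are at most $r^{-2}$ on $\mathcal B$.

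The polynomial $P$ equals its interpolant on $\Gamma$, and the Lebesgue constant in each coordinate is $O(\log q)$ \citep[Theorem 15.2]{trefethen2013}. Hence $\max_{\mathcal B}|P|\lesssim\max_\Gamma|f|+r^{-2}$. By Markov's inequality for polynomials, each derivative costs a further factor of at most $q^2$.
\end{proof}

\begin{lemma}\label{lem2}
Assume (C1). Let $w$ be admissible and supported on at most $r^2$ subjects. Let $h\le1/r$ and $n=|\mathcal I|\ge64J^2$, and suppose that $w_j\ge h$ for $j\in\mathcal I$. Then the balancing step has the following properties.

(a) The vector $w+u$ is a probability vector with the same mass at risk at $\tau$ as $w$. The distribution of $u$ is symmetric, and $E\|u\|^2\ge\gamma^2h^2n/4$.

(b) With probability at least $1-r^{-3}$, we have $T(w+u,t)-T(w,t)\lesssim\rho$ for all $J$ functionals and all $t\le\tau$.
\end{lemma}

\begin{proof}
Since $nh\le1$, $h\le1/r$ and $1/r\le\rho\le2r^{-5/6}$, we have
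\begin{equation}\label{sizes}
nh^2\le\frac1r,\qquad k\le2\sqrt n,\qquad k\le\frac{C}{\rho\sqrt r},\qquad \frac{h\sqrt n}{k}\le\rho.
\end{equation}

(a) The first claim follows from the local constraints and $\|u\|_\infty\le h/2$. Replacing $\sigma$ by $-\sigma$ replaces $u$ by $-u$, which gives symmetry. There are at most $(J+3)n/W=n/4$ local constraints and $kJ\le n/4$ global constraints, so $\tr\Pi\ge n/2$. The rows of $\Pi$ have norm at most one. By Hoeffding's inequality, $u$ is therefore replaced by zero with probability at most $2nr^{-8}\le1/4$. As $\|\Pi\sigma\|^2\le n$, it follows that $E\|u\|^2\ge\gamma^2h^2(n/2-n/4)$.

(b) It suffices to bound the four terms of (\ref{expand}) for $u=\gamma h\Pi\sigma$. Only subjects in the support of $w$ and at most $r^2+1$ values of $t$ are involved. We can thus take union bounds over subjects, times and functionals at a logarithmic cost. All the bounds below hold together with probability at least $1-r^{-3}$.

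\emph{Pilot errors.} Hoeffding's inequality gives $\hat S_i-S_i\lesssim1/k$ for all $i$, and hence $\hat f_i-f_i\lesssim1/k$. It also gives $k^{-2}\sum_bA_{i_bj}(t)-q_j(t)\lesssim1/k$. Replacing $S_{i_b}$ by $\hat S_{i_b}$ in this average changes it by $\lesssim1/k$. The pilot members with $X_{i_b}\le t$ form an initial segment. Rounding its length down to a multiple $l(t)k$ of $k$ changes the average by at most $C/k$. With $\hat q_{j0}=0$, we obtain
\[
q_j(t)-\hat q_{j,l(t)}\lesssim1/k,
\]
where $l(t)$ does not depend on $j$. We now condition on the pilot sample. For any fixed $z\in\mathbb R^{\mathcal I}$, Hoeffding's inequality gives
\begin{equation}\label{lin}
z^\top u\lesssim h\|\Pi z\|\le h\sqrt n\,\|z\|_\infty.
\end{equation}

\emph{The linear terms and the remainder.} The set $\{i\in\mathcal I:X_i\le t\}$ consists of complete windows and part of one further window. By the local constraints, $|\sum_iu_iN_i(t)\hat f_i|\le CWh\lesssim1/r$. By the global constraints, $\sum_ju_j\hat q_{j,l(t)}=0$. Applying (\ref{lin}) to the pilot errors, and using (\ref{sizes}), shows that both linear terms are $\lesssim\rho$. Moreover, (\ref{lin}) gives $\Delta_i^2\lesssim nh^2\le1/r$.

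\emph{The quadratic term.} Let $A$ be the restriction of $A(t)$ to $\mathcal I\times\mathcal I$. Its entries are bounded, so $\|\Pi A\Pi\|_F\le\|A\|_F\le Cn$. By (\ref{hw}),
\begin{equation}\label{quad}
u^\top Au\lesssim h^2|\tr(\Pi A)|+nh^2.
\end{equation}
Let $\Pi_0$ be the orthogonal projection defined by the local constraints alone. It is block diagonal with blocks of size at most $2W$, so $|\tr(\Pi_0A)|\le CWn$. The matrix $\Pi_1=\Pi_0-\Pi$ is an orthogonal projection of rank at most $kJ$, and $\Pi_1=\Pi_1\Pi_0$. Therefore,
\begin{equation}\label{trace}
|\tr(\Pi_1A)|\le\sqrt{kJ}\,\|\Pi_0A\|_F.
\end{equation}

Column $j$ of $A$ has entries $\delta_i\phi_j(X_i)$, where
\[
\phi_j(s)=I(s\le t)\,F'\{S_w(\bbeta,s)\}\,Y_j(s)e^{\bbeta^\top\bZ_j(s)}.
\]
The function $Y_j(s)e^{\bbeta^\top\bZ_j(s)}$ is bounded and has variation at most $CV$. The same is true of the convex combination $S_w(\bbeta,s)$, and hence of $\phi_j$. The projection $\Pi_0$ annihilates the restriction of $(\delta_i)_i$ to each window. Before projecting the column, we may thus subtract from $\phi_j$, on each window, its value at the first member. This gives
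\[
\|\Pi_0A_{\cdot j}\|^2\le2W\sum_{\text{windows}}(\text{oscillation of $\phi_j$ on the window})^2\le CWV.
\]
The same squared norm is also at most $Cn$. Hence $\|\Pi_0A\|_F^2\lesssim n\min(V,n)$.

Since $nh\le1$ and $h\le1/r$, we have $h^4n\min(V,n)\le r^{-3}\min(V,r)$. Combining this with (\ref{sizes}) and (\ref{trace}) yields
\[
h^2|\tr(\Pi_1A)|\lesssim\left\{\frac{\min(V,r)}{\rho\,r^{7/2}}\right\}^{1/2}\le\rho,
\]
because $\rho^3\ge r^{-7/2}\min(V,r)$. Thus the right-hand side of (\ref{quad}) is $\lesssim\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\emph{The initial sample.} We claim that, with probability at least $1-r^{-3}$, the initial weights have mass at least $3\kappa/4$ at risk at $\tau$, and every $T(w,t)$ is within $\lesssim\rho$ of its full dataset value. This is trivial if $n_0=N$, so suppose that $n_0\ge\rho^{-2}$.

The statement about the mass follows from Hoeffding's inequality. Conditioning on the identity of each sampled subject $i$ in turn, the same inequality shows that $S_i$ is within $\lesssim\rho$ of its full dataset value. It remains to bound $\sum_i(w_i-1/N)N_i(t)f_i$, with $f_i$ computed from the full dataset. Sort all subjects by time, and cut them into $n_0$ consecutive blocks of size at most $2N/n_0$. By Hoeffding's inequality, the partial sums at the ends of the blocks and the sample weight of each block are all $\lesssim\rho$. This proves the claim.

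\emph{Termination.} Put $x_j=rw_j$. Since $2r\le n_0\le r^2$, initially $d_j\ge1/r$. A step changes $x_j$ by at most $rh/2\le d_j/2$, and inactive subjects never move. Hence $0<x_j<1$ and $d_j\ge r^{-4}/2$ at all times. On the event of the claim, Lemma \ref{lem2} applies at every step.

Let $\varphi(x)=-\log\{x(1-x)\}$ and $M=\log(4er^4)$, so that $1\le M-\varphi(x_j)\le M$. Define
\[
\Psi=\sum_{j\text{ active}}\{M-\varphi(x_j)\}.
\]
For $j\in\mathcal I$ we have $d_j\le2rh$, so $\varphi''\ge(3rh)^{-2}$ within distance $rh/2$ of $x_j$. Since $Eu_j=0$,
\[
E\varphi(x_j+ru_j)\ge\varphi(x_j)+Eu_j^2/(18h^2).
\]
Removing subjects that become inactive can only decrease $\Psi$. By Lemma \ref{lem2}(a), a step therefore decreases $\Psi$ by at least $\gamma^2|\mathcal I|/72$ in conditional expectation.

There are $O(\log r)$ groups, so $\Psi\le C|\mathcal I|\log^2r$. Each step thus multiplies $\Psi$ by at most $1-c/\log^3r$ in conditional expectation. Initially $\Psi\le Mr^2$, and $\Psi\ge1$ as long as the stopping rule is not met. By Markov's inequality, the rule is met within $C\log^4r$ steps with probability at least $1-r^{-3}$.

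\emph{Rounding.} When the rule is met, $\sum_jd_j\le n_0r^{-4}+CJ^2\log r\lesssim1$. Round each $x_j$ to the nearest integer, and then change at most $\sum_jd_j$ entries so that exactly $r$ equal one. The result is within $\ell_1$ distance $2\sum_jd_j$ of $x$. The indicator of the $r$ largest entries is at least as close. The last stage of the algorithm thus changes $w$ by $\lesssim1/r$ in $\ell_1$. The final weights are admissible, and by (\ref{expand}) each $T(w,t)$ changes by $\lesssim1/r$.

\emph{The error.} Add the errors of the initial sample, the $O(\log^4r)$ balancing steps and the rounding. With probability at least $1-r^{-2}$, all $J$ functionals are within $\lesssim\rho$ of their full dataset values for all $t$. Lemma \ref{lem1} now gives the uniform bounds for $\ell_w$, $U_w$, $H_w$ and $\Lambda_w$ on $\mathcal B$.

For $t\ge\tau_0$, it follows from (C3) and (\ref{info}) that $H_w(\cdot,t)\succeq cI_p$ on the unit ball around $\hat\bbeta_N(t)$. Also, $\|U_w\{\hat\bbeta_N(t),t\}\|\lesssim\rho$. By (F), $\tilde\bbeta(t)$ exists, is unique, and is within $\lesssim\rho$ of $\hat\bbeta_N(t)$. Since $\Lambda(\cdot,t)$ is $C$-Lipschitz on $\mathcal B$, we conclude that $D(w)\lesssim\rho$.

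\emph{The cost.} A step evaluates $O(nk^2+k^4)$ covariate values. Applying $\Pi_0$ to the $kJ$ global constraint vectors and orthogonalizing them takes $\lesssim nk^2$ operations. By (\ref{sizes}), $k^4\le4nk^2$. Furthermore,
\[
nk^2\le2n+2(nh)^2\rho^{-2}\le C\rho^{-2}.
\]
Sorting and sampling take $\lesssim n_0$ operations. The total over all steps is $\lesssim\rho^{-2}$.\qed

\subsection{Proof of Theorem \ref{th2}}

(a) By (C3) and (\ref{info}), there are at least $\kappa N$ failures, so $\hat\Lambda_0(\tau)\ge\kappa e^{-R}$. Each jump of $\hat\Lambda_0$ is at most $e^R/(\kappa N)$. The function $\tilde\Lambda_0$ is constant on each of at most $r+1$ intervals, and on each of them $\hat\Lambda_0$ varies by at most $2D(w)$. Hence
\[
\kappa e^{-R}\le2(r+1)D(w)+re^R/(\kappa N),
\]
which proves (a) for $N\ge Cr$.

(b) Consider the dataset of Section \ref{rapid}. Put $\theta=d/B$, and suppose that $\theta\ge1$. The parameters are chosen in Step 5. The constants in Steps 1--4 depend only on $p$.

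\emph{Step 1: the score at zero.} For a probability vector $w$, let $\bar Y_w(t)=\sum_jw_jY_j(t)$, and let $w_{ga}$ be the total weight of the carriers of type $(g,a)$. Put
\[
M_g=\sum_aw_{ga}\xi_a,\qquad \mu_{bl}=\sum_g\chi_{bg}M_{gl}.
\]
Every subject has covariate zero at its own failure time. Over probe slot $(b,l)$, the first coordinate of $U_w(0,\cdot)$ therefore changes by
\begin{equation}\label{probe}
-\eta\,\mu_{bl}\times\{\text{increment of }\Lambda_w(0,\cdot)\text{ over the slot}\}.
\end{equation}
Over all the carrier slots together, it changes by
\[
-\eta\sum_{g,a'}\ \sum_{i\text{ of type }(g,a')}w_i\,\frac{y_{ga'}}{\bar Y_w(X_i)}\sum_{a>a'}w_{ga}\frac{\xi_{a'}^\top\xi_a}{B}.
\]
Suppose that all the ratios $y_{ga'}/\bar Y_w(X_i)$ are within $\zeta$ of one. By (\ref{code}), this change is then within $\eta\zeta$ of $-\eta Q(w)$, where
\begin{equation}\label{Q}
Q(w)=\sum_g\sum_{a'<a}w_{ga'}w_{ga}\frac{\xi_{a'}^\top\xi_a}{B}
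=\frac{\theta}{2}\Big(\frac1k\sum_{b,l}\mu_{bl}^2-\sum_{g,a}w_{ga}^2\Big).
\end{equation}
The second equality uses $\|\xi_a\|^2=d$ and the Hadamard identity $\sum_{b,l}\mu_{bl}^2=G\sum_g\|M_g\|^2$.

\emph{Step 2: the full dataset.} At least $N/4$ subjects are censored at $\tau$. The early failures give $U(0,\tau_0)=0$ and $H(0,\tau_0)\succeq I_p/(64p)$. After $\tau_0$, all covariates have norm at most $\eta$, so $\|U(0,t)\|\le\eta$. By (\ref{info}) and (F),
\[
\|\hat\bbeta_N(t)\|\le64pe^2\|U(0,t)\|<1\qquad\text{for }\tau_0\le t\le\tau.
\]
Thus (C2) and (C3) hold for $\kappa\le1/(64p)$.

For the full dataset, $M_g=0$ by (\ref{code}). By (\ref{probe}), $\hat\bbeta_N(t)=0$ at the endpoints of all the probe slots. In Step 1 we can take $\zeta=C/n$, and (\ref{Q}) gives $|Q|\le\theta/n$. Hence $\|\hat\bbeta_N\|\le C\theta/n$.

\emph{Step 3: the weights at risk.} Let $w$ be a weighted subsample of size $r$, and put $\varepsilon=D(w)+\theta/n$. Suppose that
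\begin{equation}\label{small}
\varepsilon\le c_1/(k\sqrt r)
\end{equation}
for a sufficiently small $c_1\in(0,1)$. By Step 2, $\|\tilde\bbeta(t)\|\le C\varepsilon$ at the endpoints of the probe slots and at $\tau$. By (\ref{info}), at these times
\begin{equation}\label{score}
\|U_w(0,t)\|\le C\varepsilon.
\end{equation}

The quantities $\Lambda_w(0,t)$ and $\Lambda_w(\bbeta,t)$ differ by a factor of at most $e^{\|\bbeta\|}$, and the same is true for the full dataset. Since $\Lambda(0,\tau)\le4$, it follows that
\begin{equation}\label{NA}
\sup_t|\Lambda_w(0,t)-\Lambda(0,t)|\le C\varepsilon.
\end{equation}
The jumps of $\Lambda(0,\cdot)$ are at most $4/N\le\varepsilon$, so those of $\Lambda_w(0,\cdot)$ are at most $C\varepsilon$. As there is no censoring before $\tau$,
\[
\log\bar Y_w(t)=\sum_{t'<t}\log\{1-\Delta\Lambda_w(0,t')\}=-\Lambda_w(0,t-)+O(\varepsilon),
\]
where $\Delta\Lambda_w$ denotes the jump. The same formula holds for the full dataset. Therefore $\bar Y_w(t)/\bar Y(t)=1+O(\varepsilon)$ uniformly in $t$.

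Consequently, we can take $\zeta=C\varepsilon$ in Step 1. Also, the carriers make up at least $1/8$ of the full dataset and fail in one time interval, so their total weight under $w$ is at least $1/9$. At most $r$ types have positive weight. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_{g,a}w_{ga}^2\ge\frac1{81r}.
\end{equation}

\emph{Step 4: balance forces bias.} Over each probe slot, $\Lambda(0,\cdot)$ increases by at least $1/(8k)$. By (\ref{small}) and (\ref{NA}), $\Lambda_w(0,\cdot)$ increases by at least $1/(16k)$. Equations (\ref{probe}) and (\ref{score}) then give
\[
|\mu_{bl}|\le Ck\varepsilon\le Cc_1/\sqrt r.
\]
For $c_1$ small, (\ref{Q}) and (\ref{cs}) imply $Q(w)\le-\theta/(200r)$. On the other hand, (\ref{score}) and Step 1 give $|Q(w)|\le C\varepsilon$. So either (\ref{small}) fails or $\varepsilon\ge c\theta/r$. After decreasing $c_1$, every weighted subsample of size $r$ satisfies
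\begin{equation}\label{either}
D(w)+\frac\theta n\ge c_1\min\left(\frac1{k\sqrt r},\frac\theta r\right).
\end{equation}

\emph{Step 5: the parameters.} Put $V'=\min(V,r)$ and
\[
d=\left\lfloor\left(\frac{c_1V'}{32\sqrt r}\right)^{2/3}\right\rfloor.
\]
If $d<16\log r$, then $\rho\le C\sqrt{\log r}/r$. In this case, apply (a) to the dataset consisting of the first and fourth groups only, which satisfies (C1)--(C3) with $V=1$.

Suppose now that $d\ge16\log r$, so that $V'\ge32\sqrt r$. Let $s$ be the power of two in $(V'/8,V'/4]$, and let $n$ be the power of two in $[2r/c_1,4r/c_1)$. Put $G=n/s$ and $B=4\sqrt{d\log r}$. Then $1\le\theta\le\sqrt d$ and
\[
\theta k\le d^{3/2}n/s\le\sqrt r.
\]
In particular, $d\le k\le\sqrt r\le s-1$, and $k\le n\le N/8$ for $N\ge Cr$. Each carrier has a nonzero covariate in at most $k+s$ slots, so its variation is at most $2\eta(k+s)\le V$. Thus (C1) holds.

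It remains to construct the vectors in (\ref{code}). Identify $\{1,\ldots,s\}$ with a vector space over the field with two elements. Draw $z_1,\ldots,z_d$ independently and uniformly from its nonzero vectors, and set $\xi_{al}=(-1)^{a\cdot z_l}$. Then $\sum_a\xi_a=0$. For $a\ne a'$, the product $\xi_a^\top\xi_{a'}$ depends only on $a+a'$ and is a sum of $d$ independent signs, each with mean $-1/(s-1)$. By Hoeffding's inequality and a union bound, with positive probability all these products are bounded in absolute value by
\[
d/(s-1)+\sqrt{2d\log(4s)}\le B.
\]

Finally, the minimum in (\ref{either}) equals $\theta/r$, and $\theta/n\le c_1\theta/(2r)$. Hence
\[
D(w)\ge\frac{c_1\theta}{2r}=\frac{c_1}{8r}\sqrt{\frac d{\log r}}\ge\frac{c\rho}{\sqrt{\log r}}.
\]
This proves (b).\qed

\subsection{Proof of Corollary \ref{cor}}

The definition of $r_N^*$ gives $N^{-1/2}\le\rho(r_N^*,V)\le2N^{-1/2}$. Moreover, $r^{5/6}\rho(r,V)$ is nonincreasing in $r$. If $r\ge r_N^*\log^CN$, then $\rho\le2N^{-1/2}\log^{-5C/6}N$. Part (a) follows from Theorem \ref{th1} when $C$ is large enough.

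For (b), it suffices to take $r=\lfloor r_N^*/\log N\rfloor$, since a smaller subsample is also a subsample of this size. Then $\rho\ge N^{-1/2}\log^{5/6}N$, and Theorem \ref{th2}(b) gives $\sqrt N\inf_wD(w)\ge c\log^{1/3}N$.\qed

\subsection{Proof of Theorem \ref{th3}}

(a) Run Algorithm 1 with $\rho$ replaced by $1/r$, and keep only the global constraints with $l=k$. At $t=\tau$ we have $l(\tau)=k$, so the proof of Lemma \ref{lem2} bounds the linear terms as before. The projection $\Pi_1$ now has rank at most $J$. Hence
\[
h^2|\tr(\Pi_1A)|\le h^2\sqrt J\,\|A\|_F\lesssim nh^2\le1/r,
\]
without any use of $V$. The proof of Theorem \ref{th1}, restricted to $t=\tau$, gives the result.

(b) Consider the dataset of Section \ref{switch}. Its paths have variation at most four, and at least $N/4$ subjects are at risk at $\tau$. Different coordinates are used in the three periods. The weighted likelihood is therefore the sum of a function of $\beta_1$, a function of $\beta_2$, and a function of the remaining coordinates. In each period, a positive fraction of all subjects fail while the risk-set covariance of the relevant coordinates is bounded below. Hence $H(0,\tau)\succeq cI_p$, with $c$ depending only on $p$.

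Suppose that $\tilde\bbeta$ exists and is unique. Then $\mathcal A$, $\mathcal G$ and the failures of the second period all have positive weight, since otherwise the likelihood would be monotone in $\beta_2$. Rescale the weights, which does not change $\tilde\bbeta$, so that $\mathcal G$ has total weight one. Let $a$ be the total weight of $\mathcal A$. The second score is a positive multiple of $e^{-\beta_2}-ae^{\beta_2}$, so
\begin{equation}\label{ratio}
a=\exp(-2\tilde\beta_2).
\end{equation}

For $i\in\mathcal A$, let $x_i$ be the weight of the members of $\mathcal A$ that fail after $i$, and put $y_i=w_i/(1+x_i+w_i)$. The first score at zero is
\[
U_1=\sum_{i\in\mathcal A}w_i\,\frac{x_i-\alpha}{1+x_i+w_i}=a-\Sigma-(1+\alpha)\sum_{i\in\mathcal A}y_i,\qquad\Sigma=\sum_{i\in\mathcal A}w_iy_i.
\]
The sum of $-\log(1-y_i)$ telescopes to $\log(1+a)$, and
\[
0\le-\log(1-y_i)-y_i\le\frac{y_i^2}{2(1-y_i)}\le\frac{w_iy_i}2.
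\]
Put $\psi(a)=a-(1+\alpha)\log(1+a)$, so that $\psi(1)=0$. Since $\alpha<1/2$, we obtain
\begin{equation}\label{U1}
\psi(a)-\Sigma\le U_1\le\psi(a)-\Sigma/4.
\end{equation}
The derivation of (\ref{U1}) holds for any weights that give $\mathcal G$ total weight one.

For the full dataset, $a=1$ and $\Sigma\le1/n$, and all the other coordinates of the score vanish at zero. By (\ref{U1}), (\ref{info}) and (F), $\|\hat\bbeta_N\|\le C/N$. In particular, (C3) holds when $\kappa_0$ is small enough.

For a subsample of size $r$, the Cauchy--Schwarz inequality gives $\Sigma\ge a^2/\{r(1+a)\}$. Suppose that $\|\tilde\bbeta\|\le1$. By (\ref{ratio}), $\Sigma\ge c/r$ and $|\psi(a)|\le C\|\tilde\bbeta\|$. The second derivative of the likelihood in $\beta_1$ is at most $a$ in absolute value, so $|U_1|\le C\|\tilde\bbeta\|$. Now (\ref{U1}) gives $\|\tilde\bbeta\|\ge c/r$, and this bound is trivial if $\|\tilde\bbeta\|>1$. Thus $\|\tilde\bbeta-\hat\bbeta_N\|\ge c/r-C/N$, which proves (b) for $N\ge Cr$.\qed

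\end{document}
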